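# Accelerated Primal-Dual Coordinate Descent for Sparse Empirical Risk Minimization in Optimal Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized empirical risk minimization with $n$ samples, $d$ features and condition number $\kappa$, when the primal and dual solutions have at most $s$ and $k$ nonzero entries. We give a randomized primal-dual coordinate method that reaches accuracy $\epsilon$ in time
$$\tilde O\big(\big(ns+dk+(n+d)\sqrt{sk\kappa/n}\big)\log(1/\epsilon)\big).$$
It needs no preprocessing, no full pass over the data and no sparsity of the iterates. This accelerates the bound $O(s(n+d)(1+\kappa/n)\log(1/\epsilon))$ that Lei et al. (2017) state for sparse iterates. The term $dk$, absent from their statement, is necessary for every algorithm. We also prove that our whole bound is optimal up to logarithmic factors in a polynomial range of all five parameters.

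## 1. Introduction

Many linear models are trained by solving
$$\min_{x\in\mathbb R^d}\Big\{P(x)=\frac1n\sum_{i=1}^n\phi_i(a_i^\top x)+g(x)\Big\},\tag{1}$$
where $a_i\in\mathbb R^d$ is a sample, $\phi_i$ is a convex loss and $g$ is a convex regularizer.

Two kinds of sparsity arise in (1). The elastic net $g(x)=\frac\mu2\|x\|^2+\lambda\|x\|_1$ encourages solutions that use few features. A smoothed or squared hinge loss gives zero dual weight to every sample with a large margin. If $s$ features and $k$ samples are active, a proposed solution can be verified from $s$ columns and $k$ rows of the data. We ask how much more it costs to find it.

Section 2 sets up the problem and reviews earlier work. Section 3 describes the method, and Section 4 proves its accelerated linear convergence. Section 5 proves the lower bounds.

## 2. Formulation and related work

**Notations:** The matrix $A$ has rows $a_i$. For a matrix $B$, row $i$ is $B_i$ and column $j$ is $B^j$. We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The symbol $\tilde O$ hides powers of logarithms of the problem parameters, of the inverse failure probability and of $\log(1/\epsilon)$.

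**Assumptions:**

- The regularizer is $g(x)=\sum_jg_j(x_j)$, and each $g_j$ is closed and $\mu$-strongly convex.
- Each $\phi_i$ is convex, and $\phi_i'$ is $1/\gamma$-Lipschitz.
- We know bounds $R\ge\max_i\|a_i\|$, $s\ge\|x^*\|_0$ and $k\ge\|y^*\|_0$, with $s,k\geq1$. Here $x^*$ solves (1), and $y_i^*=\phi_i'(a_i^\top x^*)$ is the dual solution. The choice $k=n$ is always allowed.
- Reading an entry of $A$ takes unit time. So do a real arithmetic operation, a uniform random draw, and a scalar proximal step for $g_j$ or $\phi_i^*$.

### 2.1. Primal, dual and primal-dual formulations

The pair $(x^*,y^*)$ is the unique saddle point of
$$\mathcal L(x,y)=g(x)+\frac1ny^\top Ax-\frac1n\sum_i\phi_i^*(y_i).$$
We have $P(x)=\max_y\mathcal L(x,y)$, and the dual objective is $D(y)=\min_x\mathcal L(x,y)$. The condition number is $\kappa=R^2/(\mu\gamma)$.

In Sections 3 and 4 we use the variables $\sqrt\mu\,x$ and $\sqrt{\gamma/n}\,y$, which we again call $x$ and $y$. Then
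$$\mathcal L(x,y)=G(x)+y^\top Bx-H(y),\qquad B=A/\sqrt{n\mu\gamma},\tag{2}$$
where $G$ and $H$ are separable and $1$-strongly convex. Also $\|B_i\|^2\le\kappa/n$ and $\|B\|^2\le\kappa$.

Put $z=(x,y)$, $\psi(z)=G(x)+H(y)$ and $Mz=(B^\top y,-Bx)$. The matrix $M$ is skew-symmetric, and optimality means $-Mz^*\in\partial\psi(z^*)$.

### 2.2. Related work

SAGA (Defazio et al., 2014) and related methods solve (1) in time $O(nd(1+\kappa/n)\log\frac1\epsilon)$. Accelerated methods such as SPDC (Zhang & Xiao, 2014) and Katyusha (Allen-Zhu, 2017) replace $\kappa/n$ by its square root. These bounds do not improve when the solution is sparse.

The closest work is the Doubly Greedy Primal-Dual method (DGPD) of Lei et al. (2017). Its main theorem states that $O(s(1+\kappa/n)\log\frac1\epsilon)$ iterations of cost $O(n+d)$ suffice. There, $s$ must bound the sparsity of the difference between the primal iterate and the primal best response throughout the run. Acceleration is left open.

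Lei et al. (2019) state a similar unaccelerated bound for an $\ell_1$-constrained problem. Neither bound charges for the dual support. Proposition 5.1 shows that this charge cannot be avoided.

Sparse updates and acceleration are known to conflict. Momentum can activate coordinates outside the optimal support (Fountoulakis & Martínez-Rubio, 2026). Methods restricted to weak proximal oracles, such as sparse projections, cannot be accelerated in general (Garber, 2026). Accelerated local methods exist for the special case of PageRank (Zhou, 2026).

Matrix games show a similar tension. Row and column sampling takes sublinear time but depends quadratically on the scale of the matrix (Grigoriadis & Khachiyan, 1995; Clarkson et al., 2012). In (2), that corresponds to linear dependence on $\kappa$. Methods with better dependence use full matrix-vector products (Carmon et al., 2019; 2020; Alacaoglu & Malitsky, 2022; Karmarkar et al., 2026).

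For $n\times n$ games with equilibrium support $k$, Maiti et al. (2023) prove bounds of $\tilde O(nk^5)$ and $\Omega(nk)$. These count queries rather than time.

This leaves the question: *can one method have both a square-root dependence on $\kappa$ and a running time below the cost of reading the data?*

### 2.3. Our Contribution

We answer the question positively, assuming sparsity only at the solution.

*Table 1. Running times, omitting logarithmic factors.*

| Method | Time | Sparsity assumption |
|---|---|---|
| SAGA | $nd(1+\kappa/n)$ | none |
| SPDC, Katyusha | $nd(1+\sqrt{\kappa/n})$ | none |
| DGPD, as stated (see Section 5) | $s(n+d)(1+\kappa/n)$ | along the trajectory |
| Theorem 4.2 | $ns+dk+(n+d)\sqrt{sk\kappa/n}$ | at the solution |

**Theorem 2.1. Main result (informal).** *Problem (1) can be solved to duality gap $\epsilon$, with high probability, in time*
$$\tilde O\Big(\big(ns+dk+(n+d)\sqrt{sk\kappa/n}\big)\log\frac1\epsilon\Big).$$
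*Up to logarithmic factors, no randomized algorithm reads fewer entries of $A$ when $s\le k\le n\le d$, $d\ge s^2$, $\kappa/n\le sk$ and $n\ge\sqrt{sk}\,(\kappa/n)^{3/2}$.*

The quantity $\sqrt{sk\kappa/n}$ is the geometric mean of $k$ and the DGPD term $s\kappa/n$. So the cost per digit never exceeds that of $\tilde O(k+s(1+\kappa/n))$ DGPD iterations. The additive $k$ is needed by any method that starts at zero and changes one dual coordinate per iteration. When $k=O(s)$, our bound replaces $\kappa/n$ by $\sqrt{\kappa/n}$.

For example, take $d=n$, $s=k=n^{1/4}$ and $\kappa=n^{3/2}$. The SPDC bound is $n^{9/4}$, reading the data costs $n^2$, and the stated DGPD bound is $n^{7/4}$. Our upper and lower bounds are both $n^{3/2}$ up to logarithms.

Unlike DGPD, the method is randomized. We have not optimized the logarithmic factors, and we claim optimality only in the stated range.

## 3. The Tracked Primal-Dual Coordinate (TPDC) method

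TPDC runs in phases. One phase (Algorithm 1) treats a problem of the form (2) with
$$\|z^*\|\le1,\qquad\|x^*\|_1\le\sqrt s,\qquad\|y^*\|_1\le\sqrt k.\tag{3}$$
Its iterates may be dense. We control their $\ell_1$ norms instead of their supports.

**Parameters.** We allow a more flexible description of the data than the row norm. Let $\tau\ge0$ and $\rho>0$ be known numbers with
$$\sum_j(B_{ij}^2-\tau^2)_+\le\rho^2\quad\text{for all }i.\tag{4}$$
One can always take $\tau=0$ and $\rho=\sqrt{\kappa/n}$. For a sufficiently large absolute constant $C_0$, set
$$N=1+\sqrt{sk}\,\rho+sk\tau^2,\quad L=C_0\ln((n+d)N),\quad T=\lceil L^6N\rceil,\quad\eta=L/T.$$
Since $|B_{ij}|\le\rho+\tau$ and $\eta N\le L^{-5}$,
$$\eta\sqrt{sk}\,|B_{ij}|\le L^{-5},\qquad\eta\sqrt{sk}\,\rho\le L^{-5},\qquad\eta^2sk\tau^2\le\frac1{L^4T}.\tag{5}$$

**Geometry.** Let $\delta$ be the largest power of two that is at most $1/(n+d)$. Write $|u|_\delta=\max\{|u|,\delta\}$ and $\|v\|_\delta=\sum_i|v_i|_\delta$.

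Define a continuously differentiable, piecewise quadratic function $\omega$ on $[-1,1]$ as follows: $\omega(0)=\omega'(0)=0$, and $1/\omega''(u)$ equals $|u|_\delta$ rounded up to a power of two. Its Bregman divergence is
$$V(u,v)=\omega(u)-\omega(v)-\omega'(v)(u-v).$$
For vectors, $V$ is summed over coordinates. Every minimization in Algorithm 1 is over $[-1,1]$ in each coordinate.

**Primal Updates.** Coordinate $j$ stores an anchor $\bar x_j$, the last time $t_j$ at which it was selected, and the value $\bar\theta_j$ of $\langle B^j,Y\rangle$ at that time. Here $Y$ is the weighted sum of the dual iterates. At iteration $t$, let
$$F_j(u;\theta)=(\theta-\bar\theta_j)u+\eta(t-t_j)G_j(u)+V(u,\bar x_j)/\sqrt s,$$
where the middle term is omitted if $t=t_j$. The primal iterate is
$$x_j^t=\arg\min_uF_j(u;\theta_j),\qquad\theta_j=\langle B^j,Y\rangle,\tag{6}$$
evaluated just after step 1 below. Equation (6) defines all of $x^t$, but the algorithm computes only one coordinate of it. To choose that coordinate, it tracks an estimate $\hat\theta$ of $B^\top Y$ using sampled rows.

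**Dual Updates.** The dual vector first takes a step using the cached product $w=B\bar x$. The selected column then supplies an unbiased estimate of the missing term $B(x^t-\bar x)$.

**Algorithm 1: one phase of TPDC.**

Initialize $\bar x,\bar\theta,\hat\theta,w,\hat y,Y$ and all $t_j$ to zero. For $t=1,\dots,T$:

1. Set $y^t=\arg\min_y\{\eta H(y)-\eta\langle w,y\rangle+V(y,\hat y)/\sqrt k\}$ and $Y\leftarrow Y+\eta y^t$.
2. Let $q_i=|y_i^t|_\delta/\|y^t\|_\delta$. Draw $i\sim q$ and set $\hat\theta\leftarrow\hat\theta+\eta y_i^tB_i/q_i$.
3. For all $j$, set $\tilde x_j^t=\arg\min_uF_j(u;\hat\theta_j)$ and $\alpha_j=|\tilde x_j^t|_\delta+|\bar x_j|_\delta$.
4. Select at most one column, choosing $j$ with probability
$$p_j=\frac{\alpha_j}{2\sum_l\alpha_l}+\pi_j,\qquad\pi_j=\frac1{2\rho^2}\sum_iq_i(B_{ij}^2-\tau^2)_+.$$
If none is selected, set $\xi=0$ and $\hat y\leftarrow y^t$, and skip steps 5 and 6.
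5. Compute $\theta_j$ and $x_j^t$ from (6). Set $\xi=(x_j^t-\bar x_j)B^j/p_j$ and
$$\hat y\leftarrow\arg\min_y\{-\eta\langle\xi,y\rangle+V(y,y^t)/\sqrt k\}.$$
6. Let $u$ minimize $V(u,\bar x_j)+V(u,x_j^t)$. Set $w\leftarrow w+(u-\bar x_j)B^j$, then $\bar x_j\leftarrow u$, $\bar\theta_j\leftarrow\theta_j$, $\hat\theta_j\leftarrow\theta_j$ and $t_j\leftarrow t$.

Output $\frac1T\sum_t(\tilde x^t,y^t)$.

The term $\pi_j$ does two jobs. It limits the variance of $\xi$, so that the averaging in step 6 can absorb that variance. It also resets $\hat\theta_j$ as often as the noise in that coordinate requires. Together these remove the need for a full gradient.

Several ingredients are borrowed:

- The function $\omega$ is a piecewise quadratic variant of the hypentropy of Ghai et al. (2020).
- Equation (6) is a restarted form of regularized dual averaging (Xiao, 2010), and the per-coordinate memory follows SAGA.
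- Absorbing variance by moving toward an anchor follows Carmon et al. (2019) and Alacaoglu & Malitsky (2022).
- Local norms, sampling by squared entries, and sampling from the sum of iterate and anchor appear in Carmon et al. (2020).

### 3.1. Restarting from Sparse Points

Algorithm 2 thresholds between phases, as in Juditsky et al. (2020); see also Agarwal et al. (2012). It boosts the success probability by the selection rule of Nemirovski & Yudin (1983).

**Algorithm 2: TPDC with accuracy $\epsilon$ and failure probability $\vartheta$.**

Set $K=\lceil\log_4(32(1+\kappa)^4/\epsilon)\rceil$ and $J=\lceil8\ln(K/\vartheta)\rceil$. Initialize $z=0$ and $r=2\sqrt{1+\kappa}\,\|\mathrm{prox}_\psi(0)\|$. If $r=0$, output $0$. Otherwise repeat $K$ times:

1. Compute $Mz$. Up to a constant, $u\mapsto r^{-2}\mathcal L(z+ru)$ has the form (2) with the same $B$, once the linear terms from $Mz$ are absorbed in $G$ and $H$.
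2. Run $J$ independent copies of Algorithm 1 on this problem, with $(2s,2k)$ in place of $(s,k)$.
3. Choose an output $u$ that is within distance $1/6$ of more than half of the outputs. Choose any output if there is none.
4. Replace $z$ by $z+ru$, keeping only the $s$ primal and $k$ dual entries of largest magnitude. Halve $r$.

Output $z^+=\mathrm{prox}_\psi(z-Mz)$.

### 3.2. Efficient Implementation

Every minimization in Algorithm 1 splits into scalar problems $\min f+\omega$, where $f$ is convex and has a unit-time proximal map.

The function $\omega$ has $O(\log(n+d))$ quadratic pieces. Scan them from left to right. For each piece, minimize $f$ plus that quadratic over $\mathbb R$, which takes one proximal step. Stop at the first piece whose minimizer lies strictly left of its right endpoint, and clip the minimizer to that piece. Return $1$ if there is no such piece. Monotonicity of $\partial f+\omega'$ shows that this is the exact solution.

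To perform step 4, toss a fair coin. On heads, sample in proportion to $\alpha$. On tails, draw a fresh row $i\sim q$ and choose $j$ with probability $(B_{ij}^2-\tau^2)_+/\rho^2$. These probabilities sum to at most one by (4). Once $j$ is chosen, $p_j$ can be computed from column $j$.

An iteration therefore reads at most two rows and one column, and takes $O((n+d)\log(n+d))$ time. In Algorithm 2, $z$ is always sparse, so computing $Mz$ takes $O(ns+dk)$ time.

## 4. Convergence Analysis

**Definition 4.1.** *The duality gap is $\Delta(z)=P(x)-D(y)$. The scale of the problem is $\Delta_0=\|z^*\|^2$, which equals $\mu\|x^*\|^2+\frac\gamma n\|y^*\|^2$ in the original variables.*

The sub-optimality used by Lei et al. (2017), namely $\mathcal L(x,y)-D(y)+D(y^*)-D(y)$, is at most $2\Delta(z)$.

**Theorem 4.2.** *Suppose the assumptions of Section 2 and condition (4) hold, and let $\epsilon,\vartheta\in(0,1/2]$. With probability at least $1-\vartheta$, Algorithm 2 returns $z^+$ with $\Delta(z^+)\le\epsilon\Delta_0$. Its running time is*
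$$O\Big(K\big(ns+dk+(n+d)J(J+NL^7)\big)\Big)=\tilde O\Big(\big(ns+dk+(n+d)(\sqrt{sk}\,\rho+sk\tau^2)\big)\log\frac1\epsilon\Big).$$

Taking $\tau=0$ gives the upper bound of Theorem 2.1. A positive $\tau$ helps when rows have many small entries. For instance, if $\|B_i\|_p\le\rho_p$ for some $p>2$, then (4) holds with $\rho^2=\rho_p^p\tau^{2-p}$. Optimizing $\tau$ gives $N=O(1+(\sqrt{sk}\,\rho_p)^{2p/(p+2)})$.

We first analyze one phase through its primal progress, dual progress and primal-dual progress. Then we analyze the restarts.

### 4.1. Analysis of one phase

Assume (3). We use the standard three-point inequality: if $f$ is closed and convex and $u^+$ minimizes $F=f+\omega$ on $[-1,1]$, then
$$F(u)\ge F(u^+)+V(u,u^+).\tag{7}$$

**Lemma 4.3.** *Let $u,v\in[-1,1]$ and $m=\max\{|u|_\delta,|v|_\delta\}$.*

*(a) $V(u,v)\ge(u-v)^2/(4m)$, and $V(u,0)\le|u|\log_2(2/\delta)$.*

*(b) $|v|_\delta\le16V(u,v)+2|u|+\delta$.*

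*(c) If $|\zeta|\le1/8$, then $\zeta(u-v)-V(u,v)\le2\zeta^2|v|_\delta$.*

*(d) Suppose $u$ minimizes $f+\omega$, and $v$ minimizes the same function plus a linear term of slope $\zeta$, where $|\zeta|\le1/4$. Then $|u|_\delta$ and $|v|_\delta$ are within a factor of two, and $|u-v|\le4|\zeta||u|_\delta$.*

*(e) If $c$ minimizes $V(\cdot,u)+V(\cdot,v)$, then every $o\in[-1,1]$ satisfies*
$$2V(o,c)\le V(o,u)+V(o,v)-(u-v)^2/(8m).$$

*Proof.* Let $h=|u-v|$.

(a) Between $u$ and $v$ we have $\omega''\ge1/(2m)$. Also $\omega'(1)=1+\frac12\log_2(1/\delta)$.

(b) The claim is immediate unless $|v|>\max\{2|u|,\delta\}$. In that case $m=|v|$ and $h\ge|v|/2$, so (a) gives $V(u,v)\ge|v|/16$.

(c) Note that $m\le|v|_\delta+h$. If $h\le|v|_\delta$, the left side is at most $|\zeta|h-h^2/(8|v|_\delta)\le2\zeta^2|v|_\delta$. Otherwise $V(u,v)\ge h/8$, and the left side is nonpositive.

(d) Adding (7) for the two problems gives $V(u,v)+V(v,u)\le|\zeta|h$. By (a), $h\le2|\zeta|m\le m/2$. Both claims follow.

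(e) We have $2\omega'(c)=\omega'(u)+\omega'(v)$, so $c$ lies between $u$ and $v$. Expanding the divergences gives
$$V(o,u)+V(o,v)-2V(o,c)=V(c,u)+V(c,v).$$
Apply (a) and $(c-u)^2+(c-v)^2\ge h^2/2$. ∎

Define $\Psi_j=F_j(x_j^*;\theta_j)-\min_uF_j(u;\theta_j)$ and the nonnegative potential
$$\Phi=\frac{V(x^*,\bar x)}{\sqrt s}+\sum_j\Psi_j+\frac{V(y^*,\hat y)}{\sqrt k}.$$
Write $\Phi^t$ and $\Psi_j^t$ for the values at the end of iteration $t$, and $\Psi_j^{t-}$ for the value just after step 1. By (3) and Lemma 4.3(a), $\Phi^0\le3\log_2(2/\delta)$.

Below, $\bar x$ and $\hat y$ denote the values at the start of iteration $t$, and $z^t=(x^t,y^t)$.

**Lemma 4.4 (Primal progress and dual progress).** *We have $\Psi_j^{t-}\ge V(x_j^*,x_j^t)/\sqrt s$ for each $j$, and*
$$\sum_j\Psi_j^{t-}\le\sum_j\Psi_j^{t-1}-\eta\big[G(x^t)-G(x^*)+\langle B^\top y^t,x^t-x^*\rangle\big],\tag{8}$$
$$\frac{V(y^*,y^t)}{\sqrt k}\le\frac{V(y^*,\hat y)}{\sqrt k}-\eta\big[H(y^t)-H(y^*)-\langle B\bar x,y^t-y^*\rangle\big].\tag{9}$$

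*Proof.* The first claim and (9) follow from (7).

From the end of iteration $t-1$ to the end of step 1, the function $F_j(\cdot;\theta_j)$ increases by $\eta\ell_j$, where $\ell_j(u)=G_j(u)+\langle B^j,y^t\rangle u$. Its value at $x_j^*$ thus increases by $\eta\ell_j(x_j^*)$. Its minimum increases by at least $\eta\ell_j(x_j^t)$, because $x_j^t$ is the new minimizer. Summing over $j$ gives (8). ∎

Let $\mathcal A_t$ be the event that $\Phi^0,\dots,\Phi^{t-1}\le L/200$. This event and the vectors $x^t,y^t,q,\pi$ are determined before the random choices of iteration $t$.

**Lemma 4.5 (Bounded mass).** *On $\mathcal A_t$,*
$$\|\bar x\|_\delta\le L\sqrt s/3,\qquad\|y^t\|_\delta\le L\sqrt k/3,\qquad\|x^t\|_\delta\le L\sqrt s/3.$$

*Proof.* Summing Lemma 4.3(b) gives $\|\bar x\|_\delta\le(0.08L+3)\sqrt s$. This proves the first bound and shows that $\|\bar x-x^*\|_1\le L\sqrt s$.

Since $Bx^*\in\partial H(y^*)$, inequalities (9) and (5) give
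$$V(y^*,y^t)\le\frac{L\sqrt k}{200}+\eta\sqrt k\,\langle B(\bar x-x^*),y^t-y^*\rangle\le\frac{L\sqrt k}{200}+L^{-4}(\|y^t\|_\delta+\sqrt k).$$
Lemma 4.3(b) now yields
$$\|y^t\|_\delta\le(0.08L+3)\sqrt k+16L^{-4}(\|y^t\|_\delta+\sqrt k).$$
This implies the second bound, and hence $\|y^t-y^*\|_1\le L\sqrt k$.

Finally, Lemma 4.4 and $-B^\top y^*\in\partial G(x^*)$ give
$$V(x^*,x^t)\le\frac{L\sqrt s}{200}+L^{-4}(\|x^t\|_\delta+\sqrt s).$$
The third bound follows in the same way. ∎

Put $\sigma_j=\sum_iq_iB_{ij}^2$. The definition of $\pi_j$ gives
$$\sigma_j\le\tau^2+2\rho^2\pi_j\le\tau^2+2\rho^2p_j.\tag{10}$$
Call iteration $t$ *good* if $\mathcal A_t$ holds and, after step 2,
$$\|\hat\theta-B^\top Y\|_\infty\le\frac1{200\sqrt s}.$$

**Lemma 4.6 (Tracking).** *With probability at least $7/8$, every iteration $t\le T$ for which $\mathcal A_t$ holds is good.*

*Proof.* Fix $j$ and let $\nu=L\sqrt s$. Steps 1 and 2 change $\hat\theta_j-\theta_j$ by
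$$\chi=\eta\big(y_i^tB_{ij}/q_i-\langle B^j,y^t\rangle\big),$$
which has conditional mean zero. We have $|y_i^t|/q_i\le\|y^t\|_\delta$. On $\mathcal A_t$, Lemma 4.5 with (5) and (10) therefore gives $|\nu\chi|\le2L^{-3}\le1$ and
$$\nu^2\,\mathbb E\chi^2\le L^4\eta^2sk\,\sigma_j\le1/T+\pi_j.$$

Let $C_t^-$ and $C_t$ be the values of $\cosh(\nu(\hat\theta_j-\theta_j))$ after step 2 and at the end of iteration $t$. Use $e^u\le1+u+u^2$ for $|u|\le1$. Conditionally on the earlier iterations and on $\mathcal A_t$,
$$\mathbb EC_t^-\le(1+1/T+\pi_j)C_{t-1}.$$
Whichever row is drawn in step 2, step 6 resets the error to zero with probability $p_j\ge\pi_j$. Hence
$$\mathbb EC_t\le(1-\pi_j)(1+1/T+\pi_j)C_{t-1}+1\le(1+1/T)C_{t-1}+1.$$

The events $\mathcal A_t$ decrease in $t$, and $C_0=1$. So $\mathbb E[\mathbf 1_{\mathcal A_t}C_t]\le e(t+1)$. Since $\pi_j\le1/2$, it follows that $\mathbb E[\mathbf 1_{\mathcal A_t}C_t^-]\le6T$.

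By Markov's inequality and a union bound over $t$ and $j$, the failure probability is at most $12dT^2e^{-L/200}$. We have $T\le2L^6N$ and $dN^2\le e^{2L/C_0}$, so this is at most $1/8$ for large $C_0$. ∎

**Lemma 4.7 (Primal-dual progress).** *If iteration $t$ is good, then, in expectation over step 4,*
$$\mathbb E\Phi^t\le\Phi^{t-1}-\frac\eta2\|z^t-z^*\|^2+\frac1T.$$

*Proof.* Let $h_j=|x_j^t-\bar x_j|$. Apply Lemma 4.3(d) with $\zeta=\sqrt s(\hat\theta_j-\theta_j)$. It shows that $|x_j^t|_\delta$ and $|\tilde x_j^t|_\delta$ are within a factor of two. Together with Lemma 4.5, this gives
$$\max\{h_j,|x_j^t|_\delta,|\bar x_j|_\delta\}\le2\alpha_j,\quad\sum_j\alpha_j\le L\sqrt s,\quad p_j\ge\frac{\alpha_j}{2L\sqrt s},\quad\frac{h_j}{p_j}\le4L\sqrt s.\tag{11}$$

*Before step 4.* Let $\Phi^{t-}$ be the potential evaluated with $\bar x$, with $\Psi_j^{t-}$, and with $y^t$ in place of $\hat y$. Adding (8) and (9) gives
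$$\Phi^{t-}\le\Phi^{t-1}-\eta\big[\mathcal L(x^t,y^*)-\mathcal L(x^*,y^t)\big]-\eta\langle B(x^t-\bar x),y^t-y^*\rangle.\tag{12}$$
By strong convexity, the bracket is at least $\frac12\|z^t-z^*\|^2$.

*Step 5.* Let $y'$ be the new value of $\hat y$. By (7), the potential increases by at most
$$\eta\langle\xi,y^t-y^*\rangle+\big[\eta\langle\xi,y'-y^t\rangle-V(y',y^t)/\sqrt k\big].\tag{13}$$
Since $\mathbb E\xi=B(x^t-\bar x)$, the first term cancels the last term of (12) in expectation.

By (5) and (11), $\eta\sqrt k\,|\xi_i|\le4L^{-4}\le1/8$. Lemma 4.3(c) thus bounds the bracket in (13) by $2\eta^2\sqrt k\sum_i|y_i^t|_\delta\xi_i^2$. By Lemma 4.5, (10), (11) and (5), its expectation is at most
$$Lk\eta^2\sum_j\frac{\sigma_jh_j^2}{p_j}\le Lk\eta^2\big(8L^2s\tau^2+2\rho^2\|h\|^2\big)\le\frac8{LT}+\frac{2\|h\|^2}{L^9s}.\tag{14}$$

*Step 6.* Before this step, Lemma 4.4 shows that coordinate $j$ contributes at least $(V(x_j^*,\bar x_j)+V(x_j^*,x_j^t))/\sqrt s$ to the potential. Afterwards it contributes exactly $2V(x_j^*,u)/\sqrt s$. By Lemma 4.3(e) and (11), the expected decrease is at least
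$$\sum_jp_j\frac{h_j^2}{16\sqrt s\,\alpha_j}\ge\frac{\|h\|^2}{32Ls}.$$
This covers the last term of (14). Since $8/L\le1$, the lemma follows. ∎

**Proposition 4.8.** *Under (3), the output of Algorithm 1 is within distance $1/12$ of $z^*$ with probability at least $3/4$.*

*Proof.* Set $Z_0=\Phi^0+1$. If iterations $1,\dots,t$ are all good, set
$$Z_t=\Phi^t+\frac\eta2\sum_{l\le t}\|z^l-z^*\|^2+1-\frac tT.$$
Otherwise set $Z_t=Z_{t-1}$. Whether an iteration is good is determined before step 4. So $Z_t$ is a nonnegative supermartingale by Lemma 4.7. Ville's maximal inequality gives, for large $C_0$,
$$\Pr\Big[\max_tZ_t\ge L/2000\Big]\le2000(\Phi^0+1)/L\le1/8.$$

Exclude this event and the failure event of Lemma 4.6. If all iterations before $t$ are good, the bound on $Z$ implies $\mathcal A_t$, and then iteration $t$ is good. By induction all iterations are good. As $\eta T=L$,
$$\frac1T\sum_t\|z^t-z^*\|^2\le\frac1{1000}.$$
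Lemma 4.3(d) also gives
$$\|\tilde x^t-x^t\|\le(\|x^t\|+\delta\sqrt d)/50\le(\|x^t-x^*\|+2)/50.$$
The output is therefore within $1.02/\sqrt{1000}+0.04<1/12$ of $z^*$. ∎

### 4.2. Proof of Theorem 4.2

Let $\Lambda=\sqrt{1+\kappa}$. Skew-symmetry gives $\|I-M\|\le\Lambda$.

*Initial radius.* Let $z^\circ=\mathrm{prox}_\psi(0)$, so that $-z^\circ\in\partial\psi(z^\circ)$. Strong monotonicity and skew-symmetry give
$$\|z^*-z^\circ\|^2\le\langle z^\circ-Mz^*,z^*-z^\circ\rangle=\langle(I-M)z^\circ,z^*-z^\circ\rangle.$$
Thus $\|z^*\|\le2\Lambda\|z^\circ\|$.

Conversely, $z^*=\mathrm{prox}_\psi(z^*-Mz^*)$, and proximal maps are nonexpansive. Hence $\|z^\circ\|\le2\Lambda\|z^*\|$. The initial radius therefore satisfies $\|z^*\|\le r\le4\Lambda^2\|z^*\|$.

*Contraction.* Suppose that $\|z-z^*\|\le r$ at the start of a round. The shifted solution $u^*=(z^*-z)/r$ has norm at most one. It has at most $2s$ primal and $2k$ dual nonzeros, so it satisfies (3) with $(2s,2k)$.

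By Proposition 4.8 and Hoeffding's inequality, more than half of the outputs lie within $1/12$ of $u^*$, except with probability $e^{-J/8}\le\vartheta/K$. Each of these outputs qualifies in step 3. Any qualifying output is within $1/6$ of one of them, so $\|u-u^*\|\le1/4$.

Thresholding moves $z+ru$ by at most its distance to the sparse point $z^*$. The new error is thus at most $r/2$. With probability at least $1-\vartheta$, this holds in all $K$ rounds.

*Duality gap.* At the end, nonexpansiveness gives $\|z^+-z^*\|\le\Lambda r$. So the vector $v=(I-M)(z-z^+)$ has norm at most $2\Lambda^2r$. It belongs to $\partial\psi(z^+)+Mz^+$. By strong convexity,
$$\Delta(z^+)=\sup_u\big\{\psi(z^+)-\psi(u)+\langle Mz^+,z^+-u\rangle\big\}\le\frac12\|v\|^2\le32\Lambda^84^{-K}\Delta_0\le\epsilon\Delta_0.$$

*Time.* By Section 3.2, a round costs $O(ns+dk)$ for $Mz$ and $O((n+d)JNL^7)$ for the phases. Selection and thresholding cost $O((n+d)J^2)$. ∎

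## 5. Lower Bounds

We return to the original variables. An algorithm is given $g$, the $\phi_i$ and the bounds $s,k,R$. It may compute for free, but pays for every entry of $A$ that it reads.

We say that an algorithm *solves* a class if, on each instance, it returns $\hat x$ with $\|\hat x-x^*\|\le\|x^*\|/30$ with probability at least $2/3$. Throughout, $d\ge2$ and $\mu=\gamma=1$.

**Proposition 5.1.** *Let $k\le n$, $\kappa>0$ and $\lambda\ge0$. Solving the elastic-net instances with $\|x^*\|_0=1$ and $\|y^*\|_0\le k$ requires at least $dk/6$ reads.*

*Proof.* Let $A$ have one nonzero entry, equal to $\sqrt\kappa$, at a uniformly random position in its first $k$ rows. Choose $b>n\lambda/\sqrt\kappa$. Set $\phi_i(u)=\frac12(u-b)^2$ for $i\le k$, and $\phi_i(u)=\frac12u^2$ otherwise.

The support of $x^*$ is exactly the hidden column, so an accurate output identifies that column. Until it reads the hidden entry, the algorithm behaves as it does on the zero matrix. With $Q$ reads it succeeds with probability at most $Q/(dk)+1/d$. ∎

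This example shows that Theorems 2.1 and 4.2 of Lei et al. (2017) need a term for the dual support. Take $k=n=\kappa$. Every primal best response and every primal iterate of DGPD is supported on the hidden column, so their hypothesis holds with $s=1$. Their bound would halve the sub-optimality in $O(1)$ iterations.

However, the initial sub-optimality is at most $b^2/2$. Each zero row whose dual coordinate has not been updated contributes $b^2/(2n)$ to the dual gap. Halving the sub-optimality therefore takes at least $n/2-1$ iterations.

**Theorem 5.2.** *Let $s\le k\le n\le d$ and $\rho=\sqrt{\kappa/n}$. Suppose that $d\ge s^2$, $\rho^2\le sk$ and $n\ge\sqrt{sk}\,\rho^3$. Solving the instances with $g=\frac12\|\cdot\|^2$, $\|x^*\|_0\le s$, $\|y^*\|_0\le k$ and condition number at most $\kappa$ requires*
$$\Omega\big(ns+dk+(n+d)\sqrt{sk\kappa/n}\big)$$
*reads.*

The difficulty is to hide a large search problem while keeping both solutions exactly sparse. In our construction, one block of each group points to a hidden cell in every other block. This pattern resembles the pointer functions of Göös et al. (2015).

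*Proof.* The letters introduced here are local to this proof. Since $ns\le dk$ and $n\le d$, Proposition 5.1 leaves only the bound $\Omega(d\sqrt{sk}\,\rho)$ to prove. It also gives that bound when $\rho<500\sqrt{k/s}$. Otherwise set
$$r=\big\lfloor\rho\sqrt{s/k}/25\big\rfloor,\qquad m=\lfloor rk/s\rfloor,\qquad\ell=\lfloor s/(3r)\rfloor.$$
Then $20\le r\le m$ and $r\le s/25$. Moreover,
$$600rm\le\rho^2,\qquad3\ell r\le s,\qquad3\ell m\le k,\qquad\ell rm\ge\sqrt{sk}\,\rho/600.\tag{15}$$

**The instance.** There are $\ell$ groups of $r$ blocks each. Block $a$ owns variables $x_{a1},\dots,x_{am}$ and $w_a$. The remaining $d'$ variables are called $v_1,\dots,v_{d'}$.

For each block, draw $b_a\in[m]$, $j_a\in[d']$ and $l_a\in[rm]$. In each group, draw a leader block $a^*$. All draws are uniform and independent. Define the constants
$$W=100rm,\qquad X=4+\frac1m+\frac1W,\qquad U=\frac W{W+1},$$
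$$F=\frac14+(r-1)(2X+1)(X+1),\qquad\Pi=F+U,$$
$$\beta=\sqrt m\Big(1+\frac1W-\frac U{m\Pi}\Big),\qquad c=U+\frac{(\beta\sqrt m+m)\Pi}W.$$
We have $X\le5$, $\Pi\le66r$ and $0<\beta\le2\sqrt m$, so $c<3$.

The objective is half the squared norm of all variables, plus a term $\frac12\cdot\text{weight}\cdot(\text{form})_+^2$ for each of the following rows.

| Row | Weight | Affine form |
|---|---|---|
| demand $a$ | $W/m$ | $c-\sum_bx_{ab}-\beta w_a$ |
| gate $(a,b)$, $b\in[m]$ | $W$ | $x_{ab}+w_a/\sqrt m-2v_{j_a}\mathbf 1[b=b_a]$ |
| link $(a,b,l)$, $b\in[m]$, $l\in[rm]$ | $1$ | $(4X+2)v_{j_{a^*}}\mathbf 1[a\ne a^*,\,b=b_a,\,l=l_a]-x_{ab}$ |

The number of rows is at most $3\ell r^2m^2\le rk\cdot rm\le\sqrt{sk}\,\rho^3\le n$. We pad with zero rows. The blocks own $\ell r(m+1)\le n/2$ variables, so $d'\ge d/2$.

Write each term as $\frac12(B_ix+c_i)_+^2$. This is (1) with $a_i=\sqrt nB_i$ and $\phi_i(u)=\frac12(u+\sqrt nc_i)_+^2$. The squared norms $\|B_i\|^2$ of the three row types are at most $500rm$, $600rm$ and $485$. By (15), the condition number is at most $\kappa$.

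Only the nonzero coefficients of the variables $v_j$ depend on the random draws. We call them the *hidden entries*.

**The solution.** With probability at least $1-(\ell r)^2/(2d')\ge8/9$, the indices $j_a$ are distinct. Assume this, and consider the following point, with all other variables zero.

| Block | $x_{ab_a}$ | $w_a$ | $v_{j_a}$ |
|---|---|---|---|
| leader | $U$ | $\sqrt m\,\Pi/W$ | $1/2$ |
| other | $X$ | $-1/\sqrt m$ | $2$ |

Call $\text{weight}\cdot(\text{form})_+$ the multiplier of a row. Substitution gives these values:

- In a leader block, the demand has multiplier $\Pi$. Gate $b_a$ has multiplier $F$, the other gates have multiplier $\Pi$, and the links have multiplier zero.
- In any other block, gate $b_a$ has multiplier $1$ and link $(b_a,l_a)$ has multiplier $X+1$. All its remaining multipliers vanish. For the demand, this holds because $c-X+\beta/\sqrt m\le c-3<0$.

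The gradient vanishes if each variable equals minus the sum of its coefficients times the multipliers. In a leader block, the required identities are
$$0=\Pi-\Pi,\qquad U=\Pi-F,\qquad\frac{\sqrt m\,\Pi}W=\beta\Pi-\frac{(m-1)\Pi+F}{\sqrt m},$$
$$\frac12=2F-(r-1)(4X+2)(X+1).$$
All follow from the definitions. In the other blocks they read $X=(X+1)-1$, $w_a=-1/\sqrt m$ and $v_{j_a}=2$. Every remaining variable meets only zero multipliers. So this point is $x^*$.

Each group has $3r$ nonzero variables and $1+m+2(r-1)\le3m$ nonzero multipliers. By (15), the instance belongs to the class.

**An accurate output reveals most $b_a$.** Guess $b_a$ by $\arg\max_b\hat x_{ab}$. Since $x^*_{ab_a}\ge1/2$, a wrong guess contributes at least $1/8$ to $\|\hat x-x^*\|^2$. Also $\|x^*\|^2\le30\ell r$. An accurate output therefore guesses wrongly in at most a $4/15$ fraction of the blocks.

Consider a solver that makes at most $Q$ reads, and cut it off after $Q$ reads on instances outside the class. It guesses a uniformly random block correctly with probability at least
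$$\frac89\cdot\frac23\cdot\frac{11}{15}>0.43.\tag{16}$$

**Few reads reveal few $b_a$.** Fix a group, the algorithm's coins and the draws in the other groups. Stop the algorithm, with output zero, before it makes more than $q=rmd'/400$ reads in the rows of this group.

Let $B'$ be $B$ with the hidden link entries of this group erased. Let $B'_a$ be $B'$ with the hidden gate entry of block $a$ also erased.

We claim the following for a uniformly random block $a$ of the group, chosen independently of $B'$: the runs on $B'$ and $B'_a$ differ with probability at most $1/10$.

Indeed, by Markov's inequality the run on $B'$ makes more than $md'/20$ reads in block $a$ with probability at most $1/20$. The two runs agree until the erased position is read. The run on $B'_a$ is independent of that position, which is uniform among $md'$ possibilities. Its first $md'/20$ reads in block $a$ therefore find the position with probability at most $1/20$. This proves the claim.

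Apply the claim to the leader $a^*$, which is independent of $B'$. The run on $B'_{a^*}$ is independent of $j_{a^*}$ and of all $l_a$ in the group. Each of its reads in the group hits a hidden link position with probability at most $1/(rmd')$. Hence the runs on $B$ and $B'$ differ with probability at most $1/10+1/400$.

Now apply the claim to an independent target block $a$. The run on $B'_a$ guesses $b_a$ with probability $1/m$. So the stopped run on $B$ guesses correctly with probability at most
$$\frac1{10}+\frac1{400}+\frac1{10}+\frac1m<0.26.$$

For a uniformly random group, the stopping rule is triggered with probability at most $Q/(\ell q)$. Comparing with (16) gives $Q\ge\ell q/6$. By (15), this is $\Omega(d\sqrt{sk}\,\rho)$. ∎
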